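\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\W{\mathbf{W}}
\newcommand\one{\mathbf{1}}
\newcommand\cH{\mathcal{H}}
\newcommand\cM{\mathcal{M}}
\newcommand\cU{\mathcal{U}}
\newcommand\ball{\mathsf{B}(\W_0,R)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\title{Transition to linearity beyond Gaussian initialization:\\
the sharp tail condition for a vanishing Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhu and Belkin proved that a smooth neural network of width $m$ with Gaussian initial weights has Hessian norm $\tilde O(1/\sqrt m)$ in a ball of fixed radius, and is therefore nearly linear in that ball. We determine how far the Gaussian assumption can be relaxed. Let the initial weights be i.i.d.\ copies of a symmetric random variable $w$ of unit variance. For fully connected, convolutional and residual networks of any fixed depth, the Hessian vanishes uniformly on every fixed ball as soon as $t^{8/3}\,\P(|w|>t)\to0$. This condition is also necessary, for instance for fully connected $\tanh$ networks with at least two hidden layers. It allows the spectral norms of the normalized weight matrices to diverge. For tail index $\nu\ge8/3$ we find the exact order of the Hessian norm, $m^{1/\nu-1/2}+m^{4/\nu-3/2}$. We also give networks whose Hessian diverges although their tangent kernel becomes constant.
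\end{abstract}

\section{Introduction}

A wide neural network, viewed near its random initialization, is almost a linear function of its weights. The effect was found in \cite{jacot} as the constancy of the tangent kernel
\[
K_{(x,x')}(\W):=\nabla f(\W;x)^T\nabla f(\W;x'),
\]
where $f(\W;x)$ is the output for weights $\W$ and input $x$. Liu, Zhu and Belkin \cite{lzb} traced it to the Hessian $H=\nabla^2_{\W}f$. Their main result (Theorems 3.2 and 3.3 there) says that, for width $m$ and Gaussian initialization $\W_0$, one has $\|H\|=\tilde O(1/\sqrt m)$ in the Euclidean ball $\ball$ of any fixed radius $R$.

The normalization of these networks involves only the variance of the weights. It is natural to ask which other features of their distribution matter. We answer this for i.i.d.\ weights distributed as a symmetric random variable $w$ with $\E w^2=1$. Put
\[
\cH_m(R):=\sup_{\W\in\ball}\|H(\W)\|.
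\]

{\bf Vanishing Hessian under a tail condition.} In Section~\ref{sec:upper} we prove that $\cH_m(R)\to0$ in probability whenever
\begin{equation}\label{eq:crit}
\lim_{t\to\infty}t^{8/3}\,\P(|w|>t)=0 .
\end{equation}
If $\P(|w|>t)=O(t^{-\nu})$ with $\nu\ge8/3$, then
\begin{equation}\label{eq:rate}
\cH_m(R)=O_P\big(m^{1/\nu-1/2}+m^{4/\nu-3/2}\big).
\end{equation}
Neither the threshold nor the exponents deteriorate with depth. The results hold for fully connected, convolutional and residual networks and their mixtures.

{\bf The condition and the rates cannot be improved.} In Section~\ref{sec:lower} we show that \eqref{eq:crit} is necessary and that both terms of \eqref{eq:rate} are attained. So finite variance does not make the Hessian small, while a finite fourth moment, the classical condition for bounded spectral norms, is more than is needed.

\subsection{Discussion and related work}

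{\bf What was known about the Hessian?} The bound of \cite{lzb} has been developed in several directions. Zhu, Liu and Belkin \cite{dag} proved the bound $O((\log m+R)^{L^2}/\sqrt m)$ for networks of depth $L$ on directed acyclic graphs. Banerjee et al.\ \cite{rsc} obtained polynomial dependence on $L$ in a layerwise spectral norm ball, for a suitably small variance and an output vector of unit norm. Zhou et al.\ \cite{zhou} give a bound that is uniform in the input. All of these take Gaussian hidden weights. We keep the depth, radius and input fixed, as in \cite{lzb}, and replace the Gaussian assumption by the optimal one among symmetric laws.

{\bf Does this follow from universality of wide limits?} Infinite-width limits are known for non-Gaussian weights \cite{golikov,celli}, and also for heavy-tailed weights \cite{favaro,jung}. These results describe the network at initialization or, in the case of \cite{golikov}, along a fixed finite computation. The quantity $\cH_m(R)$ is a supremum over all points of a ball and all directions. It can be dominated by a single weight, and Section~\ref{sec:lower} shows that it is not universal.

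{\bf Why do bounds through spectral norms not suffice?} The argument of \cite{lzb} multiplies spectral norms of layers by the $\infty$-norm of the backpropagated vector. With a finite fourth moment it adapts easily, as we record in Theorem~\ref{thm:main}(c). For tail index $\nu<4$, however, each normalized weight matrix has norm of order $m^{2/\nu-1/2}$ \cite{abp}. Even if this loss were paid in only one layer, the resulting bound would be $m^{5/\nu-3/2}$, which requires $\nu>10/3$. To reach $8/3$ one must show that large weights in different layers do not reinforce each other at \emph{any} point of the ball. This is the main work of the paper.

{\bf Which ideas are borrowed?} Controlling the Hessian by the coordinates of the backpropagated vectors is the idea of \cite{lzb}. Splitting a heavy-tailed matrix into a sparse large part and a bounded part is standard in random matrix theory \cite{abp}, where criteria of the form \eqref{eq:crit} also occur \cite{leeyin}. Removing layers one at a time by contraction comes from Rademacher complexity bounds \cite{bm}, and we use Maurer's vector form of contraction \cite{maurer}.

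{\bf What is not covered?} The proof uses the symmetry of $w$. All hidden layers have the same width. Necessity is proved for fully connected networks and a class of activations that contains $\tanh$ but not the sigmoid.

\section{Notation and Basic Results}

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_p$ for $\ell_p$ norms. Vectors and matrices are divided into blocks of fixed size, indexed by channels $i,j\in[m]$, and $|\cdot|$ is the Frobenius norm of a block. Constants $c,C,C_p>0$ never depend on $m$ and may change from line to line. We write $X_m=O_P(r_m)$ if $X_m/r_m$ is bounded in probability, $X_m=o_P(r_m)$ if it tends to zero in probability, and $X_m=\Theta_P(r_m)$ if both $X_m/r_m$ and its reciprocal are bounded in probability as $m\to\infty$.

{\bf Networks.} There are $L$ hidden layers with $m$ channels, and each channel holds a vector in $\R^n$. For layer vectors $y^1,y^2,\dots$, let $y^{<l}$ be the vector whose $j$-th block is $(y^1_j,\dots,y^{l-1}_j)$. The network is
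\begin{equation}\label{eq:net}
z^1_i=T_1(W^1_i)\,x,\qquad
z^l_i=\frac1{\sqrt m}\sum_{j=1}^mT_l(W^l_{ij})\,a^{<l}_j\quad(2\le l\le L),\qquad
f=\frac1{\sqrt m}\sum_{j=1}^mT_{L+1}(v_j)\,a_j^{<L+1},
\end{equation}
with $a^l=\sigma(z^l)$ coordinatewise. The trainable parameters $W^1_i,W^l_{ij},v_j$ are vectors of fixed dimensions. The $T_l$ are fixed linear maps into matrices of the appropriate shape. The activation $\sigma$ is $C^2$, with $\sigma'$ and $\sigma''$ bounded.

A fully connected network has $n=1$, $z^1=W^1x/\sqrt d$ for $x\in\R^d$, and $T_l(t)a_j^{<l}=t\,a_j^{l-1}$ for $l\ge2$. The ResNet of \cite{lzb} has $T_l(t)a_j^{<l}=t\,(a^1_j+\dots+a_j^{l-1})$. In a convolutional layer, $n$ is the number of pixels and $T_l(t)$ convolves $a_j^{l-1}$ with the filter $t$.

{\bf Initialization.} Throughout, the coordinates of $\W_0$ are i.i.d.\ copies of a symmetric random variable $w$ with $\E w^2=1$, whose law does not depend on $m$. A subscript $0$ denotes a value at $\W_0$. Define block matrices
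\[
A^l_{ij}:=T_l(W^l_{0,ij})/\sqrt m\quad(2\le l\le L),\qquad A^{L+1}_{1j}:=T_{L+1}(v_{0,j}).
\]
The last one has a single row and is not normalized. Accordingly we put $z^{L+1}:=\sqrt m f$.

\subsection{From the Hessian to the tangent kernel}

Integrating along segments shows that, for $\W\in\ball$,
\begin{equation}\label{eq:taylor}
\|\nabla f(\W)-\nabla f(\W_0)\|\le R\,\cH_m(R),\qquad
|f(\W)-f(\W_0)-\nabla f(\W_0)^T(\W-\W_0)|\le\tfrac12R^2\,\cH_m(R).
\end{equation}
When the gradients are bounded, a bound on $\cH_m(R)$ at two inputs thus gives a bound of the same order on the variation of $K_{(x,x')}$ over the ball, as observed in \cite{lzb}.

\section{Transition to linearity with heavy-tailed weights}\label{sec:upper}

\subsection{Two hidden layers: where the exponents come from}

We begin with a heuristic computation. Take a fully connected network with $L=2$, let $A=W^2/\sqrt m$, and suppose that $\P(|w|>t)\asymp t^{-\nu}$. A unit step in parameter space can move any one pre-activation by an amount of order one. Now
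\begin{equation}\label{eq:warm}
\frac{\partial^2f}{(\partial z^2_i)^2}=\frac{v_i\,\sigma''(z^2_i)}{\sqrt m},\qquad
\frac{\partial^2f}{(\partial z^1_j)^2}=\frac1{\sqrt m}\sum_i v_i\Big(\sigma''(z^2_i)\,\sigma'(z^1_j)^2A_{ij}^2+\sigma'(z^2_i)\,\sigma''(z^1_j)A_{ij}\Big).
\end{equation}
The largest of the $m$ output weights has order $m^{1/\nu}$, which gives the first term of \eqref{eq:rate}. The largest of the $m^2$ entries of $A$ has order $m^{2/\nu-1/2}$. It enters \eqref{eq:warm} squared, which gives the second term. The two effects should add rather than multiply, because these two weights typically belong to different neurons.

\subsection{Multilayer networks}

\subsubsection{A weighted bound on the Hessian}

To keep track of where the large values sit, we replace the $\infty$-norm of the backpropagated vector by a separate weight for each channel. We first describe movement in the ball through bounded shifts of the pre-activations. Fix $\rho>0$ and let $\cU=\{u=(u^1,\dots,u^L):\|u^l\|\le\rho\text{ for all }l\}$. With $u^{L+1}=0$, put
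\begin{equation}\label{eq:shift}
z^1(u)=z_0^1+u^1,\qquad z^l(u)=A^l\sigma(z(u))^{<l}+u^l,\qquad D^l(u)=\operatorname{diag}\sigma'(z^l(u)).
\end{equation}
For $k<l\le L+1$, let $Q^{l,k}(u)=\partial z^l/\partial a^k$ be the Jacobian in this shifted network, taken through all intermediate layers. Define
\begin{equation}\label{eq:g}
\bar Q^{l,k}_{ij}:=\sup_{u\in\cU}|Q^{l,k}_{ij}(u)|,\qquad
g^k_j:=\Big(1+\sum_{l=k+1}^{L+1}\sum_i(\bar Q^{l,k}_{ij})^2\Big)^{1/2}.
\end{equation}
The linearization of \eqref{eq:shift} with sources $\eta^1,\dots,\eta^L$ is
\begin{equation}\label{eq:lin}
y^1=\eta^1,\quad y^l=A^l(D(u)y)^{<l}+\eta^l;\qquad\text{equivalently}\qquad
y^l=\eta^l+\sum_{k<l}Q^{l,k}(u)D^k(u)\eta^k.
\end{equation}
The quantity that governs the Hessian is
\[
\Psi:=\max_{l\le L}\ \sup\Big\{\sum_i g^l_i\,|y^l_i|^2\ :\ u\in\cU,\ \max_k\|\eta^k\|\le1\Big\}\ \ge\ 1.
\]

\begin{prop}\label{prop:det}
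For any $R,\Gamma_1>0$ there is $\rho$ with the following property. Fix $\Gamma_2>0$. If $m$ is large enough, $\Psi\le\Gamma_2\sqrt m$, and $\|a^l_0\|\le\Gamma_1\sqrt m$ and $\|g^l\|\le\Gamma_2\sqrt m$ for all $l\le L$, then
\[
\cH_m(R)\le C\,\Psi/\sqrt m,\qquad \sup_{\ball}\|\nabla f\|\le C.
\]
\end{prop}
This statement is deterministic. It is proved in Appendix~\ref{app:det}.

\subsubsection{Small Hessian norm and constant tangent kernel}

\begin{lemma}\label{lem:main}
Fix $\rho$ and suppose that $\P(|w|>t)=O(t^{-\nu})$ with $\nu\ge8/3$. Then
\[
\max_l\|g^l\|=O_P(\sqrt m),\qquad \Psi=O_P\big(m^{1/\nu}+m^{4/\nu-1}\big).
\]
Under \eqref{eq:crit}, moreover, $\Psi=o_P(\sqrt m)$.
\end{lemma}
The proof occupies Appendices~\ref{app:mag}--\ref{app:lemma}. It leads to our main result.

\begin{thm}\label{thm:main}
Consider any network of the form \eqref{eq:net}, any input $x$ and any fixed $R>0$.
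\begin{itemize}
\item[(a)] If $t^{8/3}\,\P(|w|>t)\to0$, then $\cH_m(R)\to0$ in probability.
\item[(b)] If $\P(|w|>t)=O(t^{-\nu})$ with $\nu\ge8/3$, then $\cH_m(R)=O_P(m^{1/\nu-1/2}+m^{4/\nu-3/2})$.
\item[(c)] If $\E w^4<\infty$, then $\cH_m(R)\le C(1+\|v_0\|_\infty)\sqrt{(\log m)/m}$ with probability tending to one.
\end{itemize}
In each case $\sup_{\ball}\|\nabla f\|=O_P(1)$.
\end{thm}

\begin{proof}
The weights are centered and independent, so $\E\|a_0^l\|^2\le Cm$ by induction on $l$. Given $\delta>0$, choose $\Gamma_1$ so that $\max_l\|a_0^l\|\le\Gamma_1\sqrt m$ with probability at least $1-\delta$. Take $\rho$ from Proposition~\ref{prop:det}. By Lemma~\ref{lem:main}, the other hypotheses of that proposition hold with probability at least $1-\delta$ for some $\Gamma_2$. Parts (a) and (b) and the gradient bound follow. Part (c) is proved in Appendix~\ref{app:det}.
\end{proof}

By \eqref{eq:taylor}, under \eqref{eq:crit} the network becomes linear and its tangent kernel becomes constant on every fixed ball. In particular, $\E|w|^{8/3}<\infty$ suffices. Part (c) gives the rate $\tilde O(1/\sqrt m)$ of \cite{lzb} for Gaussian weights, and equally for uniform or Laplace weights.

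\section{Finite variance does not imply a small Hessian}\label{sec:lower}

In this section the network is fully connected, $L\ge2$ and $x\ne0$. We assume that $\sigma$ is not affine, that $\sigma(t)=0$ exactly when $t=0$, and that $\sigma'(0)\ne0$. Examples are $\tanh$, erf, GELU and swish. No assumption is made on the tail of $w$ beyond finite variance.

\begin{thm}\label{thm:lower}
There are $R_0,s_0,c>0$ such that, for $R\ge R_0$ and uniformly in $t>0$ and $s\ge s_0$,
\begin{align*}
\P\big(\cH_m(R)\ge c\,t/\sqrt m\big)&\ge1-\exp\big(-cm\,\P(|w|>t)\big)-o(1),\\
\P\big(\cH_m(R)\ge c\,s^2/\sqrt m\big)&\ge1-\exp\big(-cm^2\,\P(|w|>s\sqrt m)\big)-o(1).
\end{align*}
\end{thm}
The proof is in Appendix~\ref{app:lower}.

\begin{cor}\label{cor:iff}
Let $R\ge R_0$. Then $\cH_m(R)\to0$ in probability if and only if \eqref{eq:crit} holds. If $\P(|w|>t)\asymp t^{-\nu}$, then $\cH_m(R)$ behaves as in Table~\ref{tab}.
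\end{cor}

\begin{proof}
If \eqref{eq:crit} fails, there are $t_k\to\infty$ with $\P(|w|>t_k)\ge c\,t_k^{-8/3}$. Take $m=\lfloor t_k^{4/3}\rfloor$ and $s=t_k/\sqrt m\ge m^{1/4}$. Along this sequence, $\cH_m(R)\ge c$ with probability bounded away from zero. For the table, take $t=\delta m^{1/\nu}$ if $\nu\ge3$ and $s=\delta m^{2/\nu-1/2}$ if $\nu\le3$, and let $\delta\downarrow0$. The upper bounds are those of Theorem~\ref{thm:main}.
\end{proof}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Tail index & $\cH_m(R)$ & Lower bound comes from & Hessian vanishes?\\ \hline
$\nu\ge3$ & $\Theta_P(m^{1/\nu-1/2})$ & an output weight & Yes\\ \hline
$8/3<\nu\le3$ & $\Theta_P(m^{4/\nu-3/2})$ & a hidden weight & Yes\\ \hline
$\nu=8/3$ & $\Theta_P(1)$ & a hidden weight & No\\ \hline
$2<\nu<8/3$ & $\to\infty$ in probability & a hidden weight & No\\ \hline
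\end{tabular}
\caption{The Hessian norm on a fixed ball when $\P(|w|>t)\asymp t^{-\nu}$, as for normalized Student weights with $\nu$ degrees of freedom.}\label{tab}
\end{table}

\section{Constant tangent kernel without a small Hessian}

Corollary~\ref{cor:iff} concerns the Hessian. It does not say that the tangent kernel varies below the threshold, since a large second derivative may be confined to a thin part of the ball. The two properties do in fact separate.

\begin{prop}\label{prop:two}
For a fully connected network with $L=2$, any symmetric $w$ of unit variance and any fixed $R$,
\[
\sup_{\W\in\ball}\|\nabla f(\W)-\nabla f(\W_0)\|=o_P(1),\qquad \|\nabla f(\W_0)\|=O_P(1).
\]
\end{prop}
The proof is in Appendix~\ref{app:two}. Thus for $2<\nu<8/3$, a $\tanh$ network with two hidden layers has a diverging Hessian norm and an asymptotically constant tangent kernel on the same ball. We do not determine the exact condition for constancy of the kernel at greater depth.

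\appendix

\section{Standard Inequalities}

Besides Hoeffding's inequality and symmetrization, we use the following facts. The $\epsilon$'s are independent uniform signs.
\begin{itemize}
\item[(F1)] (Kahane--Khintchine \cite{lt}.) For $p\ge1$ and vectors $x_i$ in a normed space, $(\E\|\sum\epsilon_ix_i\|^p)^{1/p}\le C_p\,\E\|\sum\epsilon_ix_i\|$. For scalars the right side is at most $C_p(\sum x_i^2)^{1/2}$.
\item[(F2)] (Vector contraction \cite{maurer}.) Let $\psi_i$ be real-valued and $\phi_i$ be $\R^2$-valued functions on a countable set, with $|\psi_i(u)-\psi_i(u')|\le\|\phi_i(u)-\phi_i(u')\|$. Then $\E\sup_u\sum_i\epsilon_i\psi_i(u)\le\sqrt2\,\E\sup_u\sum_{i,k}\epsilon_{ik}\phi_i(u)_k$. Our processes are continuous, so countability is no restriction.
\item[(F3)] (Seginer \cite{seginer}.) The expected norm of a matrix with i.i.d.\ centered entries is at most a universal constant times the expected largest Euclidean norm of a row or column.
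\item[(F4)] (Yin--Bai--Krishnaiah \cite{ybk}.) For an $m\times m$ matrix $Y$ with i.i.d.\ centered entries of a fixed law with finite fourth moment, $\|Y\|/\sqrt m\to2(\E Y_{11}^2)^{1/2}$ in probability.
\item[(F5)] (von Bahr--Esseen \cite{vbe}.) For independent centered $X_j$ and $1\le p\le2$, $\E|\sum X_j|^p\le2\sum\E|X_j|^p$.
\item[(F6)] (Bennett \cite{blm}.) For independent centered $X_j\le1$ of total variance at most $V$ and $t>0$, $\P(\sum X_j>t)\le(eV/t)^t$.
\end{itemize}

\section{Proofs of Proposition~\ref{prop:det} and Theorem~\ref{thm:main}(c)}\label{app:det}

Fix $\W\in\ball$ and a unit direction $\mathbf U$ in parameter space. Form $\Delta^l$ from $\W-\W_0$ and $U^l$ from $\mathbf U$ in the same way as $A^l$ is formed from $\W_0$. Their norms are at most $C/\sqrt m$ for $2\le l\le L$, and at most $C$ for $l=L+1$. Dots denote derivatives at $\W$ in the direction $\mathbf U$. Then $\|\dot z^1\|\le C$ and
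\begin{equation}\label{eq:tangent}
\dot z^l=A^l(D\dot z)^{<l}+\eta^l,\qquad \eta^l=\Delta^l(D\dot z)^{<l}+U^la^{<l}.
\end{equation}
Let $\beta^k$ be the gradient of $z^{L+1}$ with respect to $a^k$ at $\W$. Write $[\cdot]^k$ for the part of a stacked vector that belongs to layer $k$, and set $D^{L+1}\beta^{L+1}:=1$. Backpropagation reads
\begin{equation}\label{eq:back}
\beta^k=\sum_{l>k}\big[(A^l)^TD^l\beta^l\big]^k+\omega^k,\qquad
\omega^k=\sum_{l>k}\big[(\Delta^l)^TD^l\beta^l\big]^k .
\end{equation}
The chain rule gives, with products taken coordinatewise,
\begin{equation}\label{eq:hess}
\sqrt m\;\mathbf U^TH(\W)\mathbf U=\sum_{l=1}^L\big\langle\beta^l,\sigma''(z^l)(\dot z^l)^2\big\rangle+2\sum_{l=2}^{L+1}\big\langle D^l\beta^l,U^l(D\dot z)^{<l}\big\rangle .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
For $u\in\cU$, the derivative of $t\mapsto z(tu)$ solves \eqref{eq:lin} at $tu$ with sources $u$. Hence $\|z^l(u)-z^l_0\|\le\rho\sqrt\Psi=o(\sqrt m)$. So for any fixed $\rho$ and large $m$, we have $\|\sigma(z^l(u))\|\le2\Gamma_1\sqrt m$ on $\cU$.

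The pre-activations at $\W$ satisfy \eqref{eq:shift} for $l\le L$, with $u^1=z^1-z^1_0$ and $u^l=\Delta^la^{<l}$. If $u^1,\dots,u^{l-1}$ have norm at most $\rho$, the previous paragraph gives $\|u^l\|\le C_0R(1+\Gamma_1)$. Here $C_0$ depends only on the architecture and $x$, and the same bound holds for $u^1$. Choose $\rho=C_0R(1+\Gamma_1)$. Then $u\in\cU$ by induction.

Next we use induction on $l$ in \eqref{eq:tangent}. If the earlier sources are bounded, then $\|\dot z^{<l}\|\le C\sqrt\Psi\le C\sqrt m$, so $\|\eta^l\|\le C$. Therefore
\[
\|\dot z^l\|^2\le\sum_ig_i^l|\dot z^l_i|^2\le C\Psi\qquad(l\le L).
\]
The solution of \eqref{eq:back} is
\[
\beta^k=(Q^{L+1,k})^T+\omega^k+\sum_{k<l\le L}(Q^{l,k})^TD^l\omega^l .
\]
By Cauchy--Schwarz, $|\beta^k_j|\le Cg^k_j(1+\max_{l\ge k}\|\omega^l\|)$. Also $\|\omega^k\|\le C+Cm^{-1/2}\sum_{k<l\le L}\|\beta^l\|$. Downward induction gives $\|\omega^k\|\le C$, $|\beta^k_j|\le Cg^k_j$ and $\|\beta^k\|\le C\sqrt m$.

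The two sums in \eqref{eq:hess} are now at most $C\Psi$ and $C\sqrt\Psi\le C\Psi$ in absolute value. Finally,
$\sqrt m\,\dot f=\langle D^1\beta^1,\dot z^1\rangle+\sum_{l\ge2}\langle D^l\beta^l,U^la^{<l}\rangle$ is at most $C\sqrt m$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We use the perturbation argument of \cite{lzb}. Apply (F4) to each entry of the blocks, and the law of large numbers to the first and last layers. With probability tending to one, $\|A^l\|\le C$ for $2\le l\le L$, and $\|a_0^1\|,\|A^{L+1}\|\le C\sqrt m$. Then $\|a^l\|,\|\beta^l\|\le C\sqrt m$ and $\|\dot z^l\|,\|z^l-z_0^l\|,\|\omega^l\|\le C$ throughout the ball, for $l\le L$.

Each coordinate of $\beta_0^k$ has the form $\sum_jT_{L+1}(v_{0,j})\xi_j$, where $\xi$ does not depend on $v_0$ and $\|\xi\|\le C$. The $v_{0,j}$ are symmetric, so Hoeffding's inequality and a union bound give $\max_k\|\beta^k_0\|_\infty\le C\|v_0\|_\infty\sqrt{\log m}$ with probability tending to one. Subtracting \eqref{eq:back} at $\W_0$ from \eqref{eq:back} at $\W$ gives
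\[
\|\beta^k-\beta^k_0\|\le C+C\sum_{k<l\le L}\big(\|\beta^l-\beta_0^l\|+\|\beta^l_0\|_\infty\big).
\]
So $\|\beta^k\|_\infty\le C(1+\max_l\|\beta_0^l\|_\infty)$, and \eqref{eq:hess} finishes the proof.
\end{proof}

\section{The Magnitudes of the Weights}\label{app:mag}

We now begin the proof of Lemma~\ref{lem:main}. We assume $8/3\le\nu\le4$ until Appendix~\ref{app:light}.

By symmetry, we may generate each $W^l_{0,ij}$ with $l\ge2$, and each $v_{0,j}$, as a copy of itself multiplied by an independent uniform sign. We call these the \emph{network signs}. Let $\cM_l$ be the $\sigma$-field generated by $W^1_0$ and the copies in layers $2,\dots,l$, and let $\cM=\cM_{L+1}$. The scalar matrix
\[
N^l_{ij}:=|A^l_{ij}|^2
\]
is $\cM_l$-measurable and independent of $\cM_{l-1}$. This appendix constructs $\cM$-measurable quantities that will serve as variances. Appendix~\ref{app:signs} then uses the signs.

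\subsection{Large entries}

For $2\le l\le L$ write $A^l=B^l+S^l$, where $S^l$ keeps the blocks with $|A^l_{ij}|>1$. Put
\[
M=m^{2/\nu-1/2}\in[1,m^{1/4}],\qquad
\theta_m=\max_{2\le l\le L}\ \sup_{t\ge\sqrt m}t^\nu\,\P\big(\sqrt m|A^l_{11}|>t\big),\qquad \kappa=\theta_mM^\nu,
\]
with $\theta_m=0$ if $L=1$. Since $\P(\sqrt m|A^l_{11}|>t)\le C\,\P(|w|>t/C)$, the sequence $\theta_m$ is bounded. It tends to zero if $\nu=8/3$ and \eqref{eq:crit} holds. Integrating the tail gives, for $s\ge0$,
\begin{equation}\label{eq:T1}
m^2\,\P(|S^l_{ij}|>s)\le\kappa\,(s\vee1)^{-\nu},\qquad
m^2\,\E\big[|S^l_{ij}|^2;\,|S^l_{ij}|>s\big]\le C\kappa\,(s\vee1)^{2-\nu}.
\end{equation}
As $\nu\ge8/3$, the variable $X=mN^l_{ij}$ satisfies $\P(X>y)\le Cy^{-4/3}$ for all $y>0$. Hence
\begin{equation}\label{eq:T2}
\E[X;X>y]\le Cy^{-1/3},\quad \E[X^2;X\le y]\le Cy^{2/3},\quad \E X^{1.3}\le C,\quad m\,\E|S^l_{ij}|^{2.6}\le Cm^{-1/3}.
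\end{equation}

The number $h^l_i$ below measures how strongly channel $i$ is affected by large entries in layers up to $l$. Set $h^1=0$ and, for $2\le l\le L$,
\[
c^l_i=\sum_j|S^l_{ij}|^2,\qquad \bar h^l=\sum_{k<l}h^k,\qquad e^l=N^l\bar h^l,\qquad h^l=c^l+e^l.
\]
Define the exceptional channels and the weights
\[
J^l=\big\{i:\ c^l_i>M^2m^{-1/20}\ \text{ or }\ e^l_i>m^{1/5}\big\},\qquad
\lambda^l_i=\begin{cases}1+m^{1/100}h^l_i,& i\notin J^l,\\ 1+m^{1/8},& i\in J^l,\end{cases}
\]
and let $\Lambda^l=\operatorname{diag}(\lambda^l)$. Given $\Gamma$, let $G_l\in\cM_l$ be the event that, for all $2\le k\le l$:
\begin{itemize}
\item[(i)] $\E[\|B^k\|\mid\cM]\le\Gamma$, and every row and column of $S^k$ has at most three nonzero blocks;
\item[(ii)] $\sum_i\big(h^k_i+(h^k_i)^{1.3}\big)\le m^{0.68}$;
\item[(iii)] $J^k$ has at most $m^{1/8}$ elements.
\end{itemize}
Put $G=G_L$. On $G_{l-1}$, condition (ii) implies
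\begin{equation}\label{eq:hbar}
\max_j\bar h^l_j\le Cm^{0.54},\qquad \frac1m\sum_j\bar h^l_j\le Cm^{-0.32},\qquad \sum_j(\bar h^l_j)^{1.3}\le Cm^{0.68}.
\end{equation}

\begin{lemma}
$\P(G)\ge1-C/\Gamma-o(1)$.
\end{lemma}

\begin{proof}
(i) Taking a fixed entry from each block of $B^l$ gives a matrix with i.i.d.\ symmetric entries bounded by one. By \eqref{eq:T2}, the squared norm of a row or column has mean at most $C$ and variance at most $V=Cm^{-1/3}$. By (F6), it exceeds its mean by $t\ge4$ with probability at most $V^t$. Since $m\int_4^\infty V^t\,dt\to0$, (F3) gives $\E\|B^l\|\le C$, and Markov's inequality applies. The probability that some row or column of $S^l$ has four nonzero blocks is at most $2m(Cm^{-1/3})^4\to0$.

(ii) By \eqref{eq:T2} and (F5), $\E(c^l_i)^p\le Cm^{-1/3}$ for $p\in\{1,1.3\}$. By Jensen's inequality and independence, $\E(e^l_i)^p\le\E X^p\,\E(\bar h^l_1)^p$. So $\E(h^l_i)^p\le Cm^{-1/3}$ by induction. Markov's inequality applies because $2/3<0.68$.

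(iii) On (i), a row with $c^l_i>M^2m^{-1/20}$ contains a block with $|S^l_{ij}|^2>M^2m^{-1/20}/3$. By \eqref{eq:T1}, the expected number of such blocks is at most $Cm^{\nu/40}\le Cm^{0.1}$. Now condition on $\cM_{l-1}$, on the event $G_{l-1}$. By \eqref{eq:hbar}, the mean of $e^l_i$ is $o(1)$. By (F5), the expected number of $i$ with $e^l_i>m^{1/5}$ is at most
\[
Cm\cdot m^{-0.26}\cdot m^{-1.3}\sum_j(\bar h^l_j)^{1.3}\le Cm^{0.12}.
\]
Both expectations are $o(m^{1/8})$.
\end{proof}

Since $\Gamma$ can be taken large, it suffices to prove Lemma~\ref{lem:main} on $G$. From now on constants may depend on $\Gamma$ and $\rho$.

\subsection{The weights are bounded on average}

\begin{lemma}\label{lem:weights}
For $2\le l\le L$, on $G_{l-1}$ we have $\E[\lambda^l_iN^l_{ij}\mid\cM_{l-1}]\le C/m$ for all $i,j$.
\end{lemma}

\begin{proof}
Drop the index $l$, condition on $\cM_{l-1}$, and let $X=mN_{ij}$. Let $c_i',e_i'$ be the sums $c_i,e_i$ without their $j$-th terms. They are independent of $X$. By \eqref{eq:T2} and \eqref{eq:hbar},
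\[
\E[X;\,i\in J]\le\E[X;X>m]+C\,\P(c_i'>0)+\E\big[X;X\bar h_j>\tfrac12m^{6/5}\big]+C\,\P\big(e_i'>\tfrac12m^{1/5}\big)\le Cm^{-0.22}.
\]
If $i\notin J$, then $X\le m^{29/20}$ and $X\bar h_j\le m^{6/5}$. Hence
\begin{align*}
\E[Xh_i;\,i\notin J]&\le\frac1m\E\big[X^2;X\le m^{29/20}\big]+\frac{\bar h_j}m\E\big[X^2;X\bar h_j\le m^{6/5}\big]+C\,\E[c_i'+e_i']\\
&\le C\big(m^{-1/30}+\bar h_j^{1/3}m^{-1/5}+m^{-0.32}\big)\le Cm^{-1/50}.
\end{align*}
Thus $\E[X\lambda_i]\le C(1+m^{1/8-0.22}+m^{1/100-1/50})\le C$.
\end{proof}

For $1\le k<l\le L+1$ define recursively
\begin{equation}\label{eq:q}
q^{l,k}=N^l\Big(I+\sum_{k<k'<l}\Lambda^{k'}q^{k',k}\Big),\qquad b^k_j=1+\sum_{l=k+1}^{L+1}\sum_iq^{l,k}_{ij}.
\end{equation}
Equivalently, $q^{l,k}$ is the sum of $N^{k_r}(\Lambda^{k_{r-1}}N^{k_{r-1}})\cdots(\Lambda^{k_1}N^{k_1})$ over all chains $k<k_1<\dots<k_r=l$. Integrate out the layers of each chain from the top down, using Lemma~\ref{lem:weights}, the inclusions $G_l\subset G_{l-1}$ and $\E N^{L+1}_{1j}\le C$. This gives
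\begin{equation}\label{eq:mean}
\E[\one_{G_l}\,q^{l,k}_{ij}\mid\cM_k]\le C/m\quad(l\le L),\qquad \E[\one_G\,b^k_j\mid\cM_k]\le C\,\one_{G_k}.
\end{equation}
Grouping the chains by $k_1$ gives the coordinatewise inequality
\begin{equation}\label{eq:brec}
b^k\le\one+(N^{L+1})^T+\sum_{k<l\le L}(N^l)^T\Lambda^lb^l .
\end{equation}

\section{Uniform Bounds on the Entries of the Jacobians}\label{app:signs}

In this appendix we condition on $\cM$ and assume that $G$ holds. Let $\epsilon_1,\dots,\epsilon_m$ be new independent signs. The norm $\|\cdot\|_{L^p}$ refers to these and to the network signs.

Let $y(u)=(y_i(u))_{i\le m}$, $u\in\cU$, be a continuous process that may depend on the network signs. Let $q\in[0,\infty)^m$ not depend on them. We write $y\preceq q$ if
\begin{equation}\label{eq:dom}
\Big\|\sup_{u\in\cU}\Big|\sum_i\epsilon_i\xi_i\,y_i(u)\Big|\Big\|_{L^p}\le C_p\Big(\sum_i\xi_i^2q_i\Big)^{1/2}\qquad\text{for all }\xi\in\R^m,\ p\ge2,
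\end{equation}
with constants that are uniform in $m$ and over $G$. The blocks have fixed size, so \eqref{eq:dom} can be checked one scalar coordinate at a time. The relation is additive. Taking $\xi$ to be a basis vector shows that it implies
\begin{equation}\label{eq:env}
\big\|\sup_u|y_i(u)|\big\|_{L^p}\le C_p\sqrt{q_i}.
\end{equation}

\begin{lemma}\label{lem:rules}
\begin{itemize}
\item[(1)] If $\|\sup_u\|y(u)\|\|_{L^p}\le C_p$ for all $p$, then $y\preceq\one$.
\item[(2)] If $y\preceq q$ and $y$ does not depend on the signs of layer $l$, then $A^ly\preceq N^lq$. For $l\le L$, also $S^ly\preceq(\sum_j|S^l_{ij}|^2q_j)_i$.
\item[(3)] Let $y\preceq q$ and $y'\preceq q'$ have scalar blocks. Let $\varphi_i:\R^2\to\R$ satisfy $\varphi_i(0,0)=0$ and
\[
|\varphi_i(s,t)-\varphi_i(s',t')|\le\alpha_i|s-s'|+\alpha_i'|t-t'|.
\]
The $\varphi_i$ may depend on the network signs, but $\alpha_i,\alpha_i'$ may not. Then $(\varphi_i(y_i,y_i'))_i\preceq(\alpha_i^2q_i+\alpha_i'^2q_i')_i$.
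\end{itemize}
\end{lemma}

\begin{proof}
Part (1) is Cauchy--Schwarz.

(2) A coordinate of $\sum_i\epsilon_i\xi_i(A^ly)_i$ is a sum of boundedly many expressions $\sum_j\zeta_jy_j$, where $y_j$ now denotes one coordinate of the block. Here $\zeta_j=\sum_i\epsilon_i\varepsilon_{ij}\xi_i\alpha_{ij}$, the $\varepsilon_{ij}$ are the signs of layer $l$, and the $\alpha_{ij}$ are fixed numbers with $\alpha_{ij}^2\le N^l_{ij}$. The $\zeta_j$ are independent, symmetric, and independent of $y$. We may therefore multiply them by new signs and apply \eqref{eq:dom} conditionally on $\zeta$. By Minkowski's inequality and (F1), the resulting bound is
\[
C_p\Big\|\Big(\sum_j\zeta_j^2q_j\Big)^{1/2}\Big\|_{L^p}\le C_p\Big(\sum_jq_j\|\zeta_j\|_{L^p}^2\Big)^{1/2}\le C_p\Big(\sum_{i,j}\xi_i^2N^l_{ij}q_j\Big)^{1/2}.
\]
The same proof works for $S^l$.

(3) Fix the network signs. By (F1), it suffices to bound the first moment in $\epsilon$. Adjoin to $\cU$ a point at which $y=y'=0$. The absolute value can then be removed at the cost of a factor two. By (F2), the first moment is at most
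\[
C\,\E_\epsilon\sup_u\Big|\sum_i\epsilon_i\xi_i\alpha_iy_i\Big|+C\,\E_\epsilon\sup_u\Big|\sum_i\epsilon_i\xi_i\alpha'_iy'_i\Big|.
\]
Now take the $L^p$ norm over the network signs and use \eqref{eq:dom}.
\end{proof}

\begin{lemma}\label{lem:forward}
For $l\le L$ one can write $z^l(u)=\hat z^l(u)+r^l(u)$, where $\hat z^l-z^l_0\preceq h^l$ and $\|\sup_u\|r^l(u)\|\|_{L^p}\le C_p$ for all $p$.
\end{lemma}

\begin{proof}
Set $\hat z^1=z^1_0$ and $r^1=u^1$. With $\delta^k=\sigma(z^k)-\sigma(\hat z^k)$, define
\[
r^l=B^l\delta^{<l}+u^l,\qquad \hat z^l=A^l\sigma(\hat z)^{<l}+S^l\delta^{<l}.
\]
These sum to $z^l(u)$. Since $\|\delta^k\|\le C\|r^k\|$, we have $\sup_u\|r^l\|\le C\prod_{2\le k\le l}(1+\|B^k\|)$. All moments of this product are bounded, by (i) and (F1). Hence $\delta^k\preceq\one$. Next,
\[
\hat z^l-z_0^l=A^l\big(\sigma(\hat z)-\sigma(z_0)\big)^{<l}+S^l\delta^{<l}.
\]
By induction and Lemma~\ref{lem:rules}(3), $(\sigma(\hat z)-\sigma(z_0))^{<l}\preceq\bar h^l$. Lemma~\ref{lem:rules}(2) then gives $\hat z^l-z_0^l\preceq N^l\bar h^l+c^l=h^l$.
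\end{proof}

The next lemma is the central step. It allows multiplication by $D^l(u)$, which varies with $u$ and is not independent of the process it multiplies.

\begin{lemma}\label{lem:key}
If $y\preceq q$ and $2\le l\le L$, then $D^l(u)\,y(u)\preceq\Lambda^lq$.
\end{lemma}

\begin{proof}
Work with one scalar coordinate of the blocks and drop the index $l$. Let $Y_i=\sup_u|y_i|$ and $\tau_i=m^{1/200}\sqrt{q_i}$. By \eqref{eq:env} we may discard the indices with $q_i=0$. Let $\pi_i$ be the projection of $\R$ onto $[-\tau_i,\tau_i]$.

The indices in $J$ contribute at most $C\sum_{i\in J}|\xi_i|Y_i$ to the supremum in \eqref{eq:dom}. By \eqref{eq:env}, Cauchy--Schwarz and (iii), this has $L^p$ norm at most $C_p(m^{1/8}\sum_{i\in J}\xi_i^2q_i)^{1/2}$.

For $i\notin J$ write
\[
\sigma'(z_i)y_i=\big(\sigma'(z_i)-\sigma'(\hat z_i)\big)y_i+\sigma'(\hat z_i)\big(y_i-\pi_i(y_i)\big)+\sigma'(\hat z_i)\,\pi_i(y_i).
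\]
The first term contributes at most $C\sup_u\|r\|\,(\sum_i\xi_i^2Y_i^2)^{1/2}$. By H\"older's and Minkowski's inequalities, its $L^p$ norm is at most $C_p(\sum_i\xi_i^2q_i)^{1/2}$.

For the second term, $|y_i-\pi_i(y_i)|\le Y_i^{101}/\tau_i^{100}$. By \eqref{eq:env} with exponent $101p$, this has $L^p$ norm at most $C_p\sqrt{q_i/m}$. The contribution is at most $C_p\sum_i|\xi_i|\sqrt{q_i/m}\le C_p(\sum_i\xi_i^2q_i)^{1/2}$.

The third term is $\varphi_i(\hat z_i-z_{0,i},\,y_i)$ with $\varphi_i(s,t)=\sigma'(z_{0,i}+s)\pi_i(t)$. Lemma~\ref{lem:rules}(3) applies with $\alpha_i=C\tau_i$ and $\alpha_i'=C$. By Lemma~\ref{lem:forward}, this term satisfies \eqref{eq:dom} with $\tau_i^2h_i+q_i=\lambda_iq_i$ in place of $q_i$.
\end{proof}

\begin{cor}\label{cor:env}
For every $p\ge2$, $\|\bar Q^{l,k}_{ij}\|_{L^p}\le C_p(q^{l,k}_{ij})^{1/2}$ and $\|g^k_j\|_{L^p}\le C_p(b^k_j)^{1/2}$.
\end{cor}

\begin{proof}
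The $j$-th block column of $Q^{l,k}$ is $A^ly^{<l}$. Here $y^{k'}=0$ for $k'<k$, the process $y^k$ is the identity block in channel $j$ and zero elsewhere, and $y^{k'}=D^{k'}Q^{k',k}_{\cdot j}$ for $k'>k$. None of these depends on the signs of layer $l$. By Lemmas~\ref{lem:rules}(2) and \ref{lem:key} and definition \eqref{eq:q}, induction on $l$ gives $Q^{l,k}_{\cdot j}\preceq q^{l,k}_{\cdot j}$. The first claim is now \eqref{eq:env}. The second follows from \eqref{eq:g} by Minkowski's inequality in $L^{p/2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

Corollary~\ref{cor:env} and \eqref{eq:mean} give $\E[\one_G\|g^l\|^2]\le Cm$, which is the first claim. It remains to bound $\Psi$.

\subsection{The largest weight}

\begin{lemma}\label{lem:max}
On $G$, $\max_{k,j}g^k_j=O_P(m^{1/\nu}+m^{-1/200}M^2)$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:env}, $\E[\max_j(g^k_j)^{2\nu}\mid\cM]\le C\|b^k\|_\nu^\nu$ on $G$. So it suffices to show that
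\begin{equation}\label{eq:bgoal}
\|b^k\|_\nu=O_P\big(m^{2/\nu}+m^{-1/100}M^4\big).
\end{equation}
We use downward induction in \eqref{eq:brec}. The variables $(N^{L+1}_{1j})^\nu$ have tails $O(t^{-1/2})$. Truncating them at a large multiple of $m^2$ shows that their sum is $O_P(m^2)$. Hence $\|\one+(N^{L+1})^T\|_\nu=O_P(m^{2/\nu})$.

The row and column sums of the matrix $(|B^l_{ij}|^2)$ are at most $C\|B^l\|^2$ for every choice of signs. By (i) they are at most $C$, so this matrix and its transpose are bounded on $\ell_\nu$. After removing their contribution from $(N^l)^T\Lambda^lb^l$, what remains has $\ell_1$ norm at most
\[
C\sum_ib^l_i\gamma_i,\qquad \gamma_i:=c_i+(1+c_i)(\lambda_i-1),
\]
where we drop the index $l$. The $\gamma_i$ are $\cM_l$-measurable. By \eqref{eq:mean} and the conditional Markov inequality, it suffices to prove the bound \eqref{eq:bgoal} for $\sum_i\gamma_i$. By (iii),
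\begin{equation}\label{eq:gamma}
\sum_i\gamma_i\le2m^{1/100}\sum_ih_i+m^{1/4}\big(1+\max_ic_i\big)+m^{1/100}\sum_{i\notin J}c_ih_i .
\end{equation}

For the first term, \eqref{eq:T1} and induction give $\E\sum_ih_i\le CM^\nu\le Cm^{2/\nu-1/12}$. For the second, (i) and \eqref{eq:T1} give $\max_ic_i=O_P(M^2)$, and $m^{1/4}M^2\le m^{2/\nu}$. Both inequalities between exponents use $\nu\ge8/3$.

For the third term, let $y=M^2m^{-1/20}$. With $c_i',e_i'$ as in Lemma~\ref{lem:weights}, for $i\notin J$ we have
\[
|S_{ij}|^2h_i\le(1+\bar h_j)\,|S_{ij}|^4\,\one\{|S_{ij}|^2\le y\}+|S_{ij}|^2(c_i'+e_i').
\]
By independence and \eqref{eq:T1},
\[
\E\sum_{i\notin J}c_ih_i\le CM^\nu y^{2-\nu/2}+CM^\nu=CM^4m^{-(4-\nu)/40}+CM^\nu .
\]
(If $\nu=4$, then $y<1$ and the truncated fourth moment is zero.) If $\nu\le3.2$, the first summand is at most $CM^4m^{-1/50}$. If $\nu\ge3.2$, it is at most $CM^4\le Cm^{2/\nu-1/8}$. So all three terms of \eqref{eq:gamma} obey the bound \eqref{eq:bgoal}.
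\end{proof}

\subsection{The weighted norm of the tangent vectors}

We prove that, on $G$,
\begin{equation}\label{eq:psi}
\Psi=O_P\Big(\max_{k,j}g^k_j+\kappa^{2/\nu}+\log m\Big).
\end{equation}
Since $\|B^l\|=O_P(1)$, we may assume $\|B^l\|\le C$ in the pathwise inequalities below. Expectations will be taken only of majorants that do not involve this assumption.

{\bf Decomposition.} Let $y$ solve \eqref{eq:lin} with $u\in\cU$ and $\|\eta^k\|\le1$. Define $p^1=\eta^1$ and $p^l=B^l(Dp)^{<l}+\eta^l$, so that $\|p^l\|\le C$. If $\kappa=0$, then $y=p$ almost surely and \eqref{eq:psi} is clear. Assume that $\kappa>0$.

The difference $y-p$ solves \eqref{eq:lin} with sources $S^l(Dp)^{<l}$. For $s\ge0$, split $S^l=S^l_{>s}+S^l_{\le s}$ according to the norms of the blocks. Splitting the sources in this way gives
\[
y=p+\phi_s+\psi_s,
\]
where $\phi_s$ and $\psi_s$ solve \eqref{eq:lin} with sources $S^l_{>s}(Dp)^{<l}$ and $S^l_{\le s}(Dp)^{<l}$ respectively. Note that $\psi_0=0$. With $S^1=0$, define
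\[
c^l_i(s)=\sum_j|(S^l_{>s})_{ij}|^2,\qquad
F^l_i(s)=c^l_i(s)+\sum_{k<l}\sum_j(\bar Q^{l,k}_{ij})^2c^k_j(s),\qquad
Z=\sum_{k<l\le L}\sum_{i,j}|S^l_{ij}|^2F^k_j(0).
\]
These quantities do not depend on $u$ or $\eta$.

Apply Cauchy--Schwarz to the second formula in \eqref{eq:lin}, summing over the nonzero blocks of $S^k$. Each column contains at most three of them, so
\begin{equation}\label{eq:box}
|\phi^l_{s,i}|^2\le CF^l_i(s),\qquad |\psi^l_{s,i}|^2\le CF^l_i(0).
\end{equation}
Moreover,
\[
\psi^l_s=B^l(D\psi_s)^{<l}+S^l(D\psi_s)^{<l}+S^l_{\le s}(Dp)^{<l}.
\]
By (i) and \eqref{eq:box}, the middle term has squared norm at most $CZ$. By (i) again, $\|S^l_{\le s}\|\le3s$. Induction on $l$ gives
\begin{equation}\label{eq:round}
\|\psi^l_s\|^2\le C(s^2+Z).
\end{equation}

{\bf Expectations.} By Corollary~\ref{cor:env} with $p=4$ and Cauchy--Schwarz, on $G$,
\[
\E\big[(g^l_i)^2F^l_i(s)\mid\cM\big]\le C\,b^l_i\Big(c^l_i(s)+\sum_{k<l}\sum_jq^{l,k}_{ij}c^k_j(s)\Big).
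\]
The bracket is $\cM_l$-measurable, and it also bounds $\E[F^l_i(s)\mid\cM]$ up to a constant. Apply \eqref{eq:mean} first to $b^l_i$ and then to $q^{l,k}_{ij}$, and finish with \eqref{eq:T1}. For $Z$, use in addition that $|S^l_{ij}|$ is independent of $\cM_k$ when $k<l$. We obtain
\begin{equation}\label{eq:EF}
\E\Big[\one_G\sum_i(g^l_i)^2F^l_i(s)\Big]\le C\kappa\,(s\vee1)^{2-\nu},\qquad \E[\one_GZ]\le C\kappa^2/m .
\end{equation}

{\bf Summing over the levels of $g$.} Drop the index $l$ and let $t$ run over $1,2,4,\dots$. Since $g_i\ge1$,
\[
\sum_ig_i|y_i|^2\le2\sum_t t\sum_{i:\,g_i\ge t}|y_i|^2 .
\]
Put $t_0=\sqrt{m/\kappa}$. At level $t$ we use the decomposition with $s_t=(\kappa/t^2)^{1/\nu}$ if $t\le t_0$, and with $s_t=0$ otherwise. By \eqref{eq:box} and \eqref{eq:round}, uniformly in $u$ and $\eta$,
\[
\sum_ig_i|y_i|^2\le C\max_ig_i+C\,\Xi,\qquad
\Xi:=\sum_{t\le t_0}t\,(s_t^2+Z)+\sum_t\frac1t\sum_ig_i^2F_i(s_t).
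\]
By \eqref{eq:EF},
\[
\E[\one_G\,\Xi]\le C\sum_{t\le t_0}\Big(\kappa^{2/\nu}t^{1-4/\nu}+\frac{t\kappa^2}m\Big)+\frac{C\kappa}{t_0}\le C\Big(\kappa^{2/\nu}+\log m+\frac{\kappa^{3/2}}{\sqrt m}\Big).
\]
The logarithm is needed only for $\nu=4$, where $\kappa\le C$. Finally, $\kappa\le Cm^{2-\nu/2}$ and
\[
\Big(2-\frac\nu2\Big)\Big(\frac32-\frac2\nu\Big)=\frac12-\frac{(3\nu-8)(\nu-2)}{4\nu}\le\frac12 .
\]
So $\kappa^{3/2}/\sqrt m\le C\kappa^{2/\nu}$, which proves \eqref{eq:psi}.

Combining \eqref{eq:psi} with Lemma~\ref{lem:max} gives
\[
\Psi=O_P\Big(m^{1/\nu}+\big(\theta_m^{2/\nu}+m^{-1/200}\big)\,m^{4/\nu-1}\Big).
\]
This is the bound of Lemma~\ref{lem:main} for $\nu\le4$. Under \eqref{eq:crit}, take $\nu=8/3$. Then $\theta_m\to0$, so $\Psi=o_P(\sqrt m)$.

\subsection{The case $\nu>4$}\label{app:light}

The tail hypothesis also holds with exponent $4$, so Appendices~\ref{app:mag} and \ref{app:signs} apply with that exponent. Since $m^2\,\P(|A^l_{11}|>1)\to0$, with probability tending to one every $S^l$ is zero. On that event $h^l=0$, $J^l=\emptyset$ and $\Lambda^l=I$, so $\gamma_i=0$. The first two paragraphs of the proof of Lemma~\ref{lem:max}, with the true value of $\nu$, give $\max_{k,j}g^k_j=O_P(m^{1/\nu})$. Also $y=p$, and hence $\Psi=O_P(m^{1/\nu})$. This completes the proof of Lemma~\ref{lem:main}.\qed

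\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

{\bf Preparation.} With probability tending to one, $cm\le\|a_0^l\|^2\le Cm$ and $\|z_0^l\|^2\le Cm$ for all $l\le L$. For $l=1$ this is the law of large numbers. Given the claim for $l-1$, the $z^l_{0,i}$ are conditionally i.i.d.\ sums $\sum_j\xi_jw_j$ with $c\le\|\xi\|^2\le C$. Truncating $w$ at a high level splits such a sum into a subgaussian part and a part of small variance. So the squares of these sums are uniformly integrable. Consequently the weak law of large numbers holds uniformly in $\xi$, and $\P(c'\le|z^l_{0,i}|\le C')\ge c'$ for some $c',C'>0$. Since $|\sigma|$ is bounded below on this range, the claim follows for $l$.

Condition on layers $1,\dots,L-1$, and assume that they satisfy these bounds. Adding a multiple of $a^{l-1}$ (or of $x$, if $l=1$) to row $i$ of $W^l$ shifts $z^l_i$ and leaves the rest of $z^l$ unchanged. A unit step of this kind shifts $z^l_i$ by at least $c$. Write $A=A^L$. By Chebyshev's inequality, for a suitable $C_1$, any fixed partial sum of $z^L_{0,i}=\sum_jA_{ij}a^{L-1}_{0,j}$ lies in $[-C_1,C_1]$ with probability at least $1/2$.

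{\bf A large output weight.} With probability at least $1-\exp(-\frac m2\P(|w|>t))$, some $i$ has $|v_{0,i}|>t$ and $|z^L_{0,i}|\le C_1$. At bounded cost, shift $z^L_i$ to a fixed point $\zeta$ with $\sigma''(\zeta)\ne0$. At the resulting parameters, the second derivative of $f$ along the unit direction that shifts $z^L_i$ has absolute value at least $ct/\sqrt m$.

{\bf A large hidden weight.} For a suitable $C_2$, the set $\mathcal J=\{j:|z^{L-1}_{0,j}|\le C_2\}$ has at least $m/2$ elements. Let $s\ge1$ and $\pi=\P(|w|>s\sqrt m)$. For $j\in\mathcal J$ consider
\[
E_{ij}=\Big\{|A_{ij}|>s,\ \ \Big|\sum_{j'\ne j}A_{ij'}a^{L-1}_{0,j'}\Big|\le C_1,\ \ |v_{0,i}|\ge\tfrac12\Big\}.
\]
Then $\P(E_{ij})\ge c\pi$, and $\P(E_{ij}\cap E_{ij'})\le\pi^2$ for $j\ne j'$. Finite variance gives $m\pi\to0$ uniformly in $s\ge1$. By Bonferroni's inequality, $\P(\bigcup_{j\in\mathcal J}E_{ij})\ge cm\pi$. The rows are independent, so some $E_{ij}$ occurs with probability at least $1-\exp(-cm^2\pi)$.

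On $E_{ij}$, first shift $z^{L-1}_j$ to $0$. Now $a_j^{L-1}=0$ and $|z^L_i|\le C_1$, while still $\|a^{L-1}\|^2\ge cm$. Next shift $z^L_i$ to a prescribed value $\zeta$. This leaves $A_{ij}$ unchanged, because $a^{L-1}_j=0$. Both steps have bounded cost. At the resulting parameters, the second derivative of $f$ along the unit direction that shifts $z_j^{L-1}$ is
\[
\frac{\tau^2}{\sqrt m}\sum_{r=1}^mv_{0,r}\Big(\sigma''(z^L_r)\,\sigma'(0)^2A_{rj}^2+\sigma'(z^L_r)\,\sigma''(0)A_{rj}\Big),
\]
where $\tau\ge c$ does not depend on $\zeta$. Only the term $r=i$ depends on $\zeta$.

Since $\sigma$ is Lipschitz and not affine, there are $\zeta_1,\zeta_2$ with $\sigma''(\zeta_1)\ne\sigma''(\zeta_2)$. The two corresponding second derivatives differ by at least
\[
\tau^2|v_{0,i}|\,\big(cA_{ij}^2-C|A_{ij}|\big)/\sqrt m\ \ge\ c's^2/\sqrt m
\]
when $s\ge s_0$. One of them is therefore at least $c's^2/(2\sqrt m)$ in absolute value. Take $R_0$ to be the largest total cost of the shifts used.\qed

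\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

Write $A=A^2$ and $\Delta=\Delta^2$, in the notation of Appendix~\ref{app:det}. The three blocks of the gradient are
\[
\frac{a^2}{\sqrt m},\qquad \frac{(D^2v)(a^1)^T}{m},\qquad \frac{(D^1\beta^1)\,x^T}{\sqrt{md}},\qquad\text{where }\beta^1=(A+\Delta)^TD^2v .
\]
At $\W_0$, the four vectors $a^1$, $a^2$, $D^2v$ and $D^1\beta^1$ have expected squared norm at most $Cm$. It suffices to show that each of them moves by $o_P(\sqrt m)$, uniformly on the ball.

Fix $t$ and let $\delta^2=\E[w^2;|w|>t]$. Split $A=A'+A''$ and $v_0=v'+v''$, where the first parts keep the initial weights of absolute value at most $t$. By (F4), $\|A'\|\le3$ with probability tending to one. Also $\E\|A''\|_F^2=\E\|v''\|^2=\delta^2m$. Since $\delta\to0$ as $t\to\infty$, we get $\|A\|=o_P(\sqrt m)$.

On the ball, $\|z^1-z^1_0\|\le C$, and hence $\|z^2-z^2_0\|=o_P(\sqrt m)$. The inequality
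\[
\|(D^2-D^2_0)v_0\|\le Ct\,\|z^2-z_0^2\|+C\|v''\|
\]
holds for every $t$, so its left side is $o_P(\sqrt m)$ too. This settles the first three vectors.

In $\beta^1$, dropping $\Delta$ and replacing $v$ by $v_0$ causes an error $o_P(\sqrt m)$. Replacing $A$ by $A'$ then causes an error of at most $C\sup_{\|y\|=1}\sum_i|\langle X_i,y\rangle|$, where $X_i$ is $v_{0,i}$ times the $i$-th row of $A''$. By symmetrization and (F2), the expectation of this supremum is at most
\[
\sup_{\|y\|=1}\sum_i\E|\langle X_i,y\rangle|+C\,\E\Big\|\sum_i\epsilon_iX_i\Big\|\le C\delta\sqrt m .
\]
Finally, since $\|D^1-D^1_0\|_F\le C$,
\[
\|D^1A'^TD^2v_0-D^1_0A'^TD^2_0v_0\|\le C\|(D^2-D_0^2)v_0\|+C\|A'^TD^2_0v_0\|_\infty .
\]
The last term is $O_P(t\sqrt{\log m})$, by Hoeffding's inequality in the signs of $v_0$. Letting $m\to\infty$ and then $t\to\infty$ completes the proof.\qed

\end{document}
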